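# Computational Limits of Root Causal Inference with Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root causal inference traces a diagnosis back to the error terms of a structural equation model. Strobl and Lasko proposed Extract Errors with Latents (EEL) to recover these terms, up to contamination, under confounding. EEL searches through about $q^{d+1}$ regressions, where $q$ counts the observed variables and $d$ bounds the confounding paths. We study how far this cost can fall on the models that EEL itself solves from data. Reducing it to $q^{(1-\varepsilon)d}$ times a polynomial in the size of the data would refute the randomized strong exponential time hypothesis. EEL can nevertheless be accelerated when its tests have wide margins. The best possible exponent is then asymptotically $\kappa d$, where $\kappa<0.8$ is the optimal constant for clique detection. The problem is also NP-hard under randomized reductions. All of our hard models are faithful and linear non-Gaussian, and every source has skewness bounded away from zero.

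## 1. Introduction

Error extraction is the task of recovering the exogenous inputs of a causal system from its measured variables. It matters in medicine because the root cause of a patient's disease can be modeled as an unusual value of one of these inputs. Without confounding, polynomially many regressions extract the errors of a linear non-Gaussian model.

Strobl and Lasko (2022) extended this approach to latent confounders. Their algorithm, EEL, looks for a set of at most $d$ regressors that leaves an independent residual, subtracts the fit and repeats. EEL does not estimate the causal graph, but it does enumerate subsets. We ask whether a better algorithm could avoid the enumeration.

Suppose for example that a laboratory value $Y$ drives a diagnosis. A few biomarkers cause $Y$, and thousands of others merely share latent causes with it. We will arrange for all of the biomarkers to look alike individually. One regression verifies the true causes once they are proposed together, but finding them encodes a hard search problem.

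A lower bound of this kind is informative only if the data contain the answer. We therefore consider only models on which EEL succeeds with $B^3$ samples and a margin of $1/B$ in its tests.

> **Contributions.**
> - We embed subset search in faithful linear non-Gaussian models that EEL solves (Proposition 1).
> - EEL takes time $q^{d+O(1)}B^{O(1)}$. We show that time $q^{(1-\varepsilon)d+O(1)}B^{o(d/\log d)}$, with $(qB)^{O(1)}$ samples, would refute the randomized strong exponential time hypothesis (Theorem 1).
> - We reproduce the output of EEL in time $q^{(\kappa+\varepsilon)d+O(1)}B^{O(d)}$, where $\kappa<0.8$ is the clique constant (Theorem 2).
> - We prove that no smaller constant can replace $\kappa$, whatever the dependence on $B$, and that extraction is NP-hard under randomized reductions (Theorem 3).

Appendix 8.1 reviews related work and credits the techniques that we borrow.

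## 2. Structural Equation Models

We consider $q$ observed variables $\mathbf O$ that satisfy an acyclic system

$$O_i=\sum_j O_j\beta_{ji}+\sum_j L_j\gamma_{ji}+E_i .$$

The latent variables $\mathbf L$ and the error terms $\mathbf E$ are together called the *sources*. They are mutually independent, centered, continuous and non-Gaussian. Each latent variable has no parents and at least two children. The model is *faithful* if every conditional independence among $\mathbf O\cup\mathbf L$ corresponds to a d-separation in its graph.

We take three notions from Strobl and Lasko (2022), but use none of their theorems.

- A *confounding path of* $O_i$ joins a source to an observed variable, has only ancestors of $O_i$ as colliders, and has only latent variables as interior non-colliders. A vertex counts as its own ancestor.
- Such a path is a *directed inducing path to* $O_i$ if it ends at $O_i$.
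- The *inducing term* $E_i^*$ is the sum of the sources that have a directed inducing path to $O_i$, each multiplied by its total effect on $O_i$.

The inducing terms are the target of EEL, and they equal the errors when there is no confounding. We say that a model has *depth at most $d$* if no confounding path contains more than $d$ observed variables.

## 3. The Extraction Problem

EEL maintains a current version of each variable and an undirected graph, which starts out complete. A *test* consists of a response $O_j$ and a nonempty set $\mathbf W$ of at most $d$ of its neighbors. It asks whether the least squares residual $R$ of $O_j$ on $\mathbf W$ is independent of each regressor.

One *pass* scans the tests by increasing size and then lexicographically. At the first accepted test, EEL replaces $O_j$ by $R$, deletes the edges between $O_j$ and $\mathbf W$, and starts a new pass. It returns the current variables when a pass accepts nothing. There are at most $q^2$ passes, each with at most $q^{d+1}$ tests.

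EEL needs an independence test. We use the moment criterion of Wang and Drton (2023) at order three. The *statistic* of a test is

$$\max_{O_i\in\mathbf W}\big|\widehat{\mathbb E}(O_i^2R)\big| ,$$

where $\widehat{\mathbb E}$ is the sample mean. It depends only on the moments $\Sigma_{ij}=\widehat{\mathbb E}(O_iO_j)$ and $\Lambda_{ij}=\widehat{\mathbb E}(O_i^2O_j)$ of the current variables.

An output is a list of linear combinations $\widehat E_1,\dots,\widehat E_q$ of the original variables. It is *accurate* if $\mathbb E(\widehat E_i-E_i^*)^2\le 1/100$ on a fresh sample for every $i$.

**Definition 1.** Let $B\ge d\ge2$ be integers. Run EEL on $B^3$ samples, accepting a test when its statistic is at most $1/B$. A faithful model of depth at most $d$ is *$(d,B)$-decisive* if, with probability at least $9/10$, the output is accurate and the following hold in every pass:

1. no test has a statistic in $(1/B,\,2/B]$;
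2. all entries of $\Sigma$ and $\Lambda$ have magnitude at most $B$, and $\Sigma_{\mathbf{WW}}\succeq I/B$ for every test.

An *extractor* for a class of decisive models is a randomized algorithm that receives $q,d,B$ and independent samples, and returns an accurate output with probability at least $2/3$. It may use any method. EEL is an extractor with running time $q^{d+O(1)}B^{O(1)}$.

Reading a sample or writing the output costs at least $q$ steps. Values are stored to $\lceil\log_2(qB)\rceil^2$ binary digits. This rounding is negligible next to every tolerance below and adds only polylogarithmic factors, so we write as though arithmetic were exact.

## 4. Parents & Decoys

We now build the hard models. Fix $r\ge3$. Lemma 1 in the Appendix provides a Gaussian mixture $\xi$ with mean zero, variance one, third moment $\mu\in(0,1]$, and vanishing cumulants of orders $4,\dots,r$.

Call $O_1,\dots,O_{q-1}$ the *candidates*, and write $Y=O_q$. For a positive definite matrix $\Gamma$ and a number $\psi$, let $P_{\Gamma,\psi}$ be the distribution of

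$$O_v=H+G+Z_v\quad(v<q),\qquad Y=\psi H+(\psi+1)G+H'+Z_0 . \tag{1}$$

Here $H$ and $H'$ are copies of $\xi$, the variables $G$ and $Z_0$ are standard normal, and $(Z_1,\dots,Z_{q-1})\sim\mathcal N(0,\Gamma)$. These five objects are independent.

Give each set $W$ of candidates the *score*

$$\psi_W=\mathbf 1^\top\Gamma_{WW}^{-1}\mathbf 1 .$$

We have $\operatorname{Cov}(\mathbf O_W)=\Gamma_{WW}+2\,\mathbf 1\mathbf 1^\top$ and $\operatorname{Cov}(\mathbf O_W,Y)=(2\psi+1)\mathbf 1$. Regressing $Y$ on $\mathbf O_W$ thus gives the coefficients $\frac{2\psi+1}{2\psi_W+1}\Gamma_{WW}^{-1}\mathbf 1$. The only skewed term in a candidate is $H$, so the residual satisfies

$$\mathbb E(O_v^2R)=\mu\,\frac{\psi-\psi_W}{2\psi_W+1}. \tag{2}$$

EEL is therefore searching for a set with score $\psi$.

We can sample from (1) without knowing any such set. However, (1) contains Gaussian terms and gives $Y$ no observed parents. The next result shows that it is nearly indistinguishable from a valid model in which the desired set is the parent set of $Y$. We call the remaining candidates *decoys*.

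**Proposition 1.** *For every $r\ge3$ there are constants $U_0$ and $C_0$ with the following property. Let $2\le k\le q-2$, $U\ge\max(U_0,k,\ln q)$, $0<\Delta\le1$ and $B=\lceil U^{125}/\Delta\rceil$. Suppose that:*

- *(a) $\Gamma\succeq I/2$, and every entry of $\Gamma-I$ has magnitude at most $U^{-40}$;*
- *(b) a set $K$ of $k$ candidates satisfies $|\psi_W-\psi_K|\ge\Delta$ for every other set $W$ of $k$ candidates;*
- *(c) $M$ is an odd multiple of $5$ with $\varepsilon_M:=C_0\,qM^{-(r-1)/2}\le 1/(20B^3)$.*

*Then there is a $(k+1,B)$-decisive model such that:*

1. *the distribution of $\mathbf O$ is within total variation $\varepsilon_M$ of $P_{\Gamma,\psi_K}$;*
2. *the only edges between observed variables are $O_v\to Y$ for $v\in K$, and their coefficients lie within $1/100$ of one;*
3. *in every accurate output, $K$ is the set of candidates whose coefficient in $\widehat E_q$ is below $-1/2$;*
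4. *there are at most $2qM$ latent variables, no two sources have proportional effects on $\mathbf O$, and all sources are multiples of independent copies of one variable with skewness at least $\mu/2$.*

All proofs appear in Appendix 8.2. The idea is to replace each pair of Gaussian terms by $M$ skewed sources whose loadings form a regular polygon. Their third cumulants cancel. The error terms sit at vertices of these polygons, so the samples reveal almost nothing about which errors reach $Y$.

## 5. Extraction & Satisfiability

The randomized strong exponential time hypothesis (SETH) states that, for every $\varepsilon>0$, there is an $h$ such that $h$-SAT on $N$ variables has no randomized $O(2^{(1-\varepsilon)N})$ algorithm (Impagliazzo and Paturi, 2001). Our first theorem shows that the leading exponent of EEL is optimal under this hypothesis.

**Theorem 1.** *Let $0<\varepsilon<1$, $C>0$ and $f(d)=o(d/\log d)$. Suppose that an extractor for all decisive models uses at most $(qB)^C$ samples and runs in time*

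$$q^{(1-\varepsilon)d+C}\,B^{\,C+f(d)} .$$

*Then $h$-SAT has a randomized $O(2^{(1-\varepsilon/2)N})$ algorithm for every $h$, so randomized SETH fails.*

The hard models have $d\sim\log_2q$. Both $B$ and the number of latent variables are $q^{O(\log d)}$. EEL solves these models in time $q^{(1+o(1))d}$.

The proof lets each candidate represent a partial truth assignment. For $\Gamma=I+\eta A$, the score is a generating function for weighted walks:

$$\psi_W=\sum_{j\ge0}(-\eta)^j\,\mathbf 1^\top A_{WW}^j\mathbf 1 . \tag{3}$$

We choose the integer matrix $A$ so that, modulo each of several primes, $A_{WW}$ describes disjoint stars representing clauses. The first few terms of (3) then determine whether every clause is satisfied. A single regression thus checks an entire formula.

## 6. Extraction & Clique Detection

Theorem 1 leaves room for an algorithm that is faster when the margins are wide. Let $\kappa_t$ be the infimum of all $c\ge2$ for which a randomized algorithm detects a $t$-clique in an $N$-vertex graph in time $O(N^c)$. Define the *clique constant*

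$$\kappa=\inf_{t\ge3}\kappa_t/t .$$

Matrix multiplication detects triangles, so $\kappa<0.8$ (Coppersmith and Winograd, 1990). The randomized exponential time hypothesis implies $\kappa>0$ by the standard reduction from 3-SAT to clique (see Chen et al., 2006).

**Theorem 2.** *For every $\varepsilon>0$ there are a constant $C$ and an extractor for all decisive models that uses $B^3$ samples and runs in time*

$$q^{(\kappa+\varepsilon)d+C}\,B^{Cd}.$$

The extractor splits the variables of a test into a constant number of blocks. It guesses the rounded regression coefficients and the contribution of each block to each moment condition. Every remaining constraint involves at most two blocks, so the accepted tests become cliques. Under randomized SETH, Theorem 1 shows that the exponent of $B$ is optimal up to a factor $O(\log d)$ whenever $\kappa+\varepsilon<1$.

The constant $\kappa$ is optimal without any hypothesis.

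**Theorem 3.** *Fix $0<\alpha\le1$. Consider the $(d,B)$-decisive models with $B\le q^\alpha$ and at most $q^{1+\alpha}$ latent variables. Allow an extractor to draw any number of samples.*

1. *For fixed $d\ge3$, no extractor for these models runs in time $O(q^c)$ with $c<\kappa(d-1)$.*
2. *If $d$ is part of the input, no extractor for these models runs in time polynomial in $q$ unless $\mathrm{NP}=\mathrm{RP}$.*

Let $e(d)$ be the infimum of all $c$ such that, for some $\alpha>0$, the $(d,B)$-decisive models with $B\le q^\alpha$ have an $O(q^c)$ extractor. Theorems 2 and 3 give

$$\lim_{d\to\infty}\frac{e(d)}{d}=\kappa .$$

Improving the leading exponent in this regime is therefore equivalent to improving the clique constant.

A method cannot escape the lower bounds by estimating the weights of the root causes directly. Strobl and Lasko quantify the causal contribution of $O_i$ to a diagnosis $D$ by $E_i\theta_{iD}$, where $\theta_{iD}$ is the total effect of $E_i$ on the log odds of $D$.

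**Corollary 1.** *Theorems 1 and 3 also hold for algorithms that observe a terminal label $D$ with log odds $O_q$ and only have to estimate every $\theta_{iD}$ to within $1/4$.*

## 7. Conclusion

Avoiding graph estimation does not make error extraction tractable under confounding. The exhaustive search of EEL has the optimal leading exponent under randomized SETH. With wide margins, the exponent falls by exactly the factor available for clique detection.

These are asymptotic worst-case results, and we have not optimized the constants. The lower bounds cover every method that works from samples, within the sample budget in Theorem 1, but they do not address oracles for the exact population distribution. The acceleration uses the moment test of Section 3. The optimal leading exponent for $B=q^a$, with $a$ a fixed positive constant, remains open.

## 8. Appendix

### 8.1 Related Work

ParceLiNGAM (Tashiro et al., 2014), RCD (Maeda and Shimizu, 2020) and BANG (Wang and Drton, 2023) also search over subsets for independent residuals. Schkoda et al. (2024) and Cai and Hara (2026) instead use cumulants whose order grows with the amount of confounding. We know of no published lower bound on the time needed to extract inducing terms.

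The closest hardness result is due to Gu et al. (2025). They prove that finding a regressor set with equal coefficients in two environments is NP-hard, even when the solution is identifiable. Zhou et al. (2026) give a conditional computational gap in another multi-environment problem. We work with one environment generated by a faithful model with independent non-Gaussian sources, and we determine leading exponents. Chickering et al. (2004) prove NP-hardness for learning Bayesian networks. Gupte and Vaikuntanathan (2021) prove fine-grained bounds for worst-case sparse regression.

Several of our tools are borrowed.

- Matching Gaussian moments by quadrature follows Diakonikolas et al. (2017), and Lemma 1 uses Lindeberg's replacement method. Anderson et al. (2014) showed earlier that overcomplete mixtures of independent sources can be nearly indistinguishable.
- Lemma 4 is an elementary form of the isolation idea of Valiant and Vazirani (1986).
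- Packing Boolean checks into one integer by Chinese remaindering, and then enumerating its value, follows Williams (2018) and Chen (2018).
- Theorem 2 combines the grouping of Nešetřil and Poljak (1985) with the enumeration of partial sums in Williams (2005).

### 8.2 Proofs

We begin with four lemmas.

**Lemma 1.** *For every $r\ge3$ there are $\mu\in(0,1]$ and a finitely supported variable $\zeta$ whose first $r$ cumulants are $0,1,8\mu,0,\dots,0$. Put*

$$\xi(s)=s\zeta+\sqrt{1-s^2}\,Z,\qquad \xi=\xi(1/2),$$

*where $Z$ is an independent standard normal. Let $M$ be a multiple of $5$, let $\phi_j=\phi+2\pi j/M$ for any offset $\phi$, and let $\xi_0,\dots,\xi_{M-1}$ be independent copies of $\xi$. Then*

$$\Xi=\sqrt{2/M}\,\sum_{j=0}^{M-1}\xi_j\,(\cos\phi_j,\sin\phi_j)$$

*has covariance $I_2$ and is within total variation $O_r(M^{-(r-1)/2})$ of $\mathcal N(0,I_2)$.*

*Proof.* Gauss–Hermite quadrature with $r+1$ nodes has positive weights and matches the normal moments through order $r$. The moments of orders $0,\dots,r$ are an invertible Vandermonde transform of the weights. Every sufficiently close moment vector is therefore also attained with positive weights. A small rational $\mu$ gives $\zeta$.

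Let $u=M/5$. Grouping the indices by their residue modulo $u$ splits the directions into $u$ regular pentagons. Put

$$Q_i=\sqrt{2/5}\sum_{j\equiv i\ (\mathrm{mod}\ u)}\zeta_j(\cos\phi_j,\sin\phi_j).$$

For every angle $x$,

$$\sum_{a=0}^4\cos^2(x+2\pi a/5)=\frac52,\qquad \sum_{a=0}^4\cos^3(x+2\pi a/5)=0 .$$

Hence $Q_i$ has the same cumulants, and so the same moments, as $\mathcal N(0,I_2)$ through order $r$. Moreover, $\Xi$ is the sum of $\frac1{2\sqrt u}\sum_iQ_i$ and an independent $\mathcal N(0,\frac34I_2)$ vector.

Let $\varphi$ be the density of that normal vector. By Taylor's theorem with integral remainder, $\varphi(\cdot-x)$ differs from its Taylor polynomial of degree $r$ in $x$ by $O_r(\|x\|^{r+1})$ in $L^1$. Replacing one $Q_i$ by a standard normal vector leaves the expectation of this polynomial unchanged. It thus costs $O_r(u^{-(r+1)/2})$ in total variation. Replacing all $u$ of them produces $\mathcal N(0,I_2)$. ∎

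**Lemma 2.** *Fix a directed acyclic graph. Let the noise at each vertex of a linear model on this graph be a fixed nonzero multiple of an independent copy of $\xi(s)$. The model is faithful for almost every choice of the edge coefficients and $s\in(-1,1)$. Its covariance is continuous in these parameters, and so is its distribution in total variation.*

*Proof.* The model is a finite mixture of nondegenerate Gaussians with fixed weights. Each marginal density $p$ is continuous in its argument and real analytic in the parameters. Continuity in total variation follows from Scheffé's lemma. The covariance is a polynomial in the coefficients.

Let $i$ and $j$ be d-connected given $S$. Some linear Gaussian model on the graph makes them conditionally dependent (Spirtes et al., 2000, Theorem 3.2). Rescaling its variables gives it the prescribed noise variances, so it belongs to our family with $s=0$. Hence, for some point $x$,

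$$p(x_i,x_j,x_S)\,p(x_S)-p(x_i,x_S)\,p(x_j,x_S)$$

is a nonzero analytic function of the parameters. It vanishes only on a null set, and conditional independence requires it to vanish. There are finitely many triples $(i,j,S)$. ∎

**Lemma 3.** *Suppose that a test has at most $V$ regressors, that the entries of $\Sigma$ and $\Lambda$ among its variables have magnitude at most $V$, and that $\Sigma_{\mathbf{WW}}\succeq I/V$. Changing each entry by at most $\epsilon\le1/(2V^2)$ changes the regression coefficients by at most $4V^5\epsilon$ in Euclidean norm. It changes the statistic by at most $10V^7\epsilon$.*

*Proof.* The coefficient vector $b=\Sigma_{\mathbf{WW}}^{-1}\Sigma_{\mathbf Wj}$ has norm at most $V^3$. Each perturbation of a vector or matrix has norm at most $V\epsilon$, so the perturbed inverse has norm at most $2V$. Thus $b$ changes by at most $2V(V\epsilon+V^4\epsilon)\le4V^5\epsilon$. The statistic is $\|\Lambda_{\mathbf Wj}-\Lambda_{\mathbf{WW}}b\|_\infty$. It changes by at most $V\epsilon+V^4\epsilon+2V^2\cdot4V^5\epsilon\le10V^7\epsilon$. ∎

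**Lemma 4.** *Partition at most $q$ objects into $k$ groups. Let $\mathcal F$ be a nonempty family of sets, each containing exactly one object from every group. Independently for each group, choose $j$ uniformly from $\{1,\dots,\lceil\log_2q\rceil+1\}$ and keep each of its objects independently with probability $2^{-j}$. Exactly one member of $\mathcal F$ survives with probability at least $(8\lceil\log_2q\rceil+8)^{-k}$.*

*Proof.* Process the groups in order. Suppose that exactly one prefix of a member of $\mathcal F$ has survived so far, and that $x\ge1$ objects of the next group extend it to a longer prefix. One choice of $j$ gives a probability $p=2^{-j}$ with $1/4<xp\le1/2$. With that choice, exactly one extension survives with probability $xp(1-p)^{x-1}\ge xp(1-xp)\ge1/8$. Multiply over the groups. ∎

#### Proof of Proposition 1

Implied constants depend only on $r$, and we take $U_0$ sufficiently large. Write $\psi=\psi_K$ and $P=P_{\Gamma,\psi}$.

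**Step 1: the sources.** Put $b=\Gamma_{KK}^{-1}\mathbf 1$, so that $\mathbf 1^\top b=\psi$. Assumption (a) gives $\|\Gamma_{KK}^{-1}-I\|\le2kU^{-40}$, and hence

$$|\psi-k|\le\|b-\mathbf 1\|_1\le2U^{-38}. \tag{4}$$

Under $P$, define

$$F=Y-b^\top\mathbf O_K=H'+G-b^\top\mathbf Z_K+Z_0 .$$

The vector $(O_1,\dots,O_{q-1},F)$ is the sum of $(H,\dots,H,H')$ and an independent Gaussian vector with positive definite covariance $\Omega$. For $v\in K$ we have $\Omega_{vF}=1-(\Gamma_{KK}b)_v=0$.

Order the coordinates with $K$ first. For a small $\tau>0$, the Cholesky factorization gives $\Omega=\tau^2I+JJ^\top$ with $J$ lower triangular and invertible. Since $J_{FK}J_{KK}^\top=\Omega_{FK}=0$, the first $k$ columns of $J$ vanish at $F$. The other $q-k$ columns vanish on $K$. The same two statements hold for $\tau I$.

We thus have four classes of columns, each with at least two members. Pair every column $a$ with its cyclic successor $a'$ in its class. There are $2q$ ordered pairs. The Gaussian vector has the distribution of

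$$\sum_{(a,a')}\frac{aN_1+a'N_2}{\sqrt2},$$

with an independent standard normal vector $(N_1,N_2)$ for each pair. Replace each of these vectors by an independent $\Xi$ from Lemma 1. This preserves the covariance and, for suitable $C_0$, costs at most $\varepsilon_M/2$ in total variation.

The new sources have loading vectors $(a\cos\phi_j+a'\sin\phi_j)/\sqrt M$. Choose the offsets as follows.

- If $a$ is the column of $\tau I$ belonging to a candidate $v$, take $\phi=0$. The source $j=0$ loads on $O_v$ alone and serves as its error term. Because $M$ is odd, each other source in the polygon loads on exactly two coordinates.
- For every other pair, choose $\phi$ so that each source loads on at least two coordinates. The vectors $a$ and $a'$ are linearly independent, so only finitely many offsets fail.

Let $H'$ be the error term of $Y$. Declare $H$ and all sources that load on several coordinates to be latent variables. There are at most $2qM$ of them. Together with $Y=b^\top\mathbf O_K+F$, this defines a model in which

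$$\text{no latent variable is a parent of both }Y\text{ and a member of }K. \tag{5}$$

Now perturb the edge coefficients and the parameter $s=1/2$ slightly, keeping the graph fixed. By Lemma 2, almost every perturbation is faithful. Almost every perturbation also makes the loading vectors pairwise non-proportional, because each latent variable has at least two freely varying coefficients. The total effects on $\mathbf O$ are an invertible linear image of the loadings.

Choose the perturbation small enough that claims 1, 2 and 4 hold. We may also require that the coefficients $\beta$ of the edges from $K$ satisfy $\|\beta-b\|_1\le1/1000$, that every candidate has variance at most $4$, and that $\operatorname{Cov}(\mathbf O)\succeq I/3$. The last requirement is possible because the covariance under $P$ is at least $I/2$.

**Step 2: the depth and the inducing terms.** The only observed ancestor of a candidate is itself. Its confounding paths therefore contain at most two observed variables.

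The colliders on a confounding path of $Y$ lie in $K\cup\{Y\}$. Consecutive colliders share a latent parent, so by (5) there are at most $k$ of them. Counting the observed endpoint, the depth is at most $k+1$.

Every source that affects a candidate is its parent, so $E_v^*=O_v$. A directed inducing path to $Y$ cannot arrive from a member of $K$, which would be an observed non-collider. It arrives from $H'$ or from a latent parent of $Y$. By (5), it cannot extend backward beyond that parent. Again by (5), each such parent affects $Y$ only directly. Therefore

$$E_q^*=Y-\beta^\top\mathbf O_K .$$

Since $\operatorname{Cov}(\mathbf O)\succeq I/3$, each coefficient of an accurate $\widehat E_q$ lies within $\sqrt{3/100}<1/5$ of the corresponding coefficient of $E_q^*$. Claim 3 follows.

**Step 3: the population statistics under $P$.** We consider two states of EEL. The first has the original variables and the complete graph. The second has $F$ in place of $Y$ and no edges between $F$ and $K$. Call a test *critical* if it regresses $Y$ on exactly $k$ candidates.

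Start with the reference case $\Gamma=I$, $\psi=k$, $b=\mathbf 1$. Here

$$\operatorname{Var}(Y)=2k^2+2k+3,\qquad\operatorname{Var}(F)=k+3,$$

and $F$ has covariance one with each decoy. Write $[R]$ and $[R]'$ for the coefficients of $H$ and $H'$ in a residual $R$. Then

$$\mathbb E(O_v^2R)=\mu[R],\qquad\mathbb E(Y^2R)=\mu\big(k^2[R]+[R]'\big),\qquad\mathbb E(F^2R)=\mu[R]'.$$

Let $l$ be the number of candidates among the regressors. The noncritical tests fall into five cases.

1. *A candidate on candidates.* Each coefficient is $2/(2l+1)$, so the statistic is $\mu/(2l+1)$.
2. *$Y$ on $l\ne k$ candidates.* By (2), the statistic is at least $\mu/(2l+1)$.
3. *A candidate on $Y$ and $l\le k$ candidates.* The partial covariance between the response and $Y$, given the other regressors, is $(2k+1)/(2l+1)\ge1$. The coefficient $y$ of $Y$ is thus at least $1/\operatorname{Var}(Y)$, and $[R]'=-y$. If $l\ge1$, then $\mathbb E(Y^2R)-k^2\mathbb E(O_v^2R)=-\mu y$, so the statistic is at least $\mu y/(1+k^2)$. If $l=0$, then $y=(2k+1)/\operatorname{Var}(Y)$ and the statistic is $\mu(k^3+3k^2-2k-1)/\operatorname{Var}(Y)$.
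4. *$F$ on decoys.* Each coefficient is $1/(2l+1)$, so the statistic is $\mu l/(2l+1)$.
5. *A decoy on $F$ and $l$ candidates, of which $l'$ are decoys.* The partial covariance between the response and $F$ is $1-2l'/(2l+1)\ge1/(2l+1)$. Hence $|\mathbb E(F^2R)|\ge\mu/((2l+1)(k+3))$.

Each of these statistics is at least a positive constant times $U^{-4}$.

Put $V=U^4$. In the reference case, all moments of orders two and three among the candidates, $Y$ and $F$ are $O(U^3)$. The covariance in the first state is at least $I$. The covariance in the second state is at least $I/(2k+1)$, because

$$\operatorname{Var}\Big(\sum_{v<q}x_vO_v+yF\Big)\ge\|x-y\mathbf 1_K\|^2+y^2\ge\frac{\|x\|^2+y^2}{2k+1},$$

where $\mathbf 1_K$ is the indicator vector of $K$.

By (a) and (4), passing from the reference case to $P$ changes each of these moments by $O(U^{-36})$. Lemma 3 shows that each statistic changes by $O(U^{-8})$. Every noncritical statistic under $P$ is therefore at least $U^{-5}$.

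By (2) and (b), the critical test on $K$ has statistic zero, and every other critical test has statistic at least $\Delta U^{-5}$. Under $P$, all of the moments are at most $V/2$ in magnitude, and every regressor set has covariance at least $2I/V$.

**Step 4: the sample statistics.** Draw $n=B^3$ samples from $P$. For $p\ge2$, each candidate, $Y$ and $F$ has $L^p$ norm $O(U\sqrt p)$. A product of two or three of them has $L^p$ norm $O(U^3p^{3/2})$. By the Marcinkiewicz–Zygmund inequality, its centered sample mean has $L^p$ norm $O(U^3p^2/\sqrt n)$.

Take $p=4U$. Markov's inequality and a union bound over $O(q^3)$ moments show that, with probability at least $0.99$, all of these sample moments are within

$$\epsilon=U^6B^{-3/2}$$

of their expectations. Work on this event.

In the first pass, Lemma 3 bounds the error in each statistic by $10V^7\epsilon$. The fitted coefficients of $Y$ on $\mathbf O_K$ satisfy $\|\widehat b-b\|_1\le V^6\epsilon\le1/1000$. The fitted residual is

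$$\widehat F=F+(b-\widehat b)^\top\mathbf O_K .$$

By multilinearity, replacing $F$ by $\widehat F$ changes a sample moment by at most $((1+V^6\epsilon)^3-1)V\le7V^7\epsilon$. The moments in the second state are then within $8V^7\epsilon$ of their population values.

In both states, the error in each statistic is at most

$$80V^{14}\epsilon=80U^{62}B^{-3/2}\le1/B .$$

Also $\Delta U^{-5}>3/B$. EEL therefore accepts only the test of $Y$ on $K$ in the first pass and accepts nothing in the second. Both conditions of Definition 1 hold. The output is accurate because the candidates are unchanged and

$$\mathbb E(\widehat F-E_q^*)^2\le4\|\widehat b-\beta\|_1^2<1/100$$

in the constructed model. By (c), the same event has probability at least $0.99-B^3\varepsilon_M>9/10$ when the samples come from that model. ∎

#### Proof of Theorem 1

Fix $h\ge3$. We use the sparsification lemma (Impagliazzo, Paturi and Zane, 2001; see also Impagliazzo and Paturi, 2001). For every $\delta>0$, it writes an $h$-CNF formula on $N$ variables as a disjunction of at most $2^{\delta N}$ $h$-CNF formulas on the same variables. In each of them, every variable occurs in at most $\nu=\nu(h,\delta)$ clauses. The construction takes time $2^{\delta N}\operatorname{poly}(N)$.

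Taking $\delta=\varepsilon/4$, it suffices to solve one such formula in time $2^{(1-\varepsilon+o(1))N}$. Implied constants below may depend on $h$, $\nu$ and $C$.

**Step 1: the candidates.** Add $O(\sqrt N)$ unused variables so that $N=k^2$, and assume that $k$ is large. Split the variables into $k$ groups of size $k$. A candidate is a group together with a truth assignment to it. Thus $q=k2^k+1$, and we set $d=k+1$.

Delete candidates at random as in Lemma 4. A deleted candidate remains an observed variable and is only marked as deleted. If the formula is satisfiable, then exactly one satisfying assignment $K$ survives with probability $2^{-O(k\log k)}$. Assume that this happens.

**Step 2: the matrix.** Associate with each clause the set of groups containing its variables. If there is only one, add the cyclically next group. Designate one group in the set as the *center* of the clause and the others as its *leaves*.

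Each group belongs to at most $2\nu k$ of these sets. We can therefore color the clauses greedily with $t=2\nu hk$ colors so that clauses of the same color have disjoint sets.

Choose distinct primes $p_0,\dots,p_t$ between $k^2$ and $k^3$. Their product $\Pi$ is $2^{O(k\log k)}$. By the Chinese remainder theorem, there is a symmetric matrix $A$ with zero diagonal and entries in $\{0,\dots,\Pi-1\}$ such that, for distinct candidates $v$ and $v'$:

- modulo $p_0$, the entry $A_{vv'}$ is one if $v$ and $v'$ belong to the same group or either is deleted, and is zero otherwise;
- modulo $p_i$ for $i\ge1$, the entry is one if their groups are the center and a leaf of a clause of color $i$ that $v$ or $v'$ satisfies, and is zero otherwise.

For a set $W$ of $k$ candidates, put $w_j(W)=\mathbf 1^\top A_{WW}^j\mathbf 1$. We claim that

$$w_j(W)=w_j(K)\ \text{ for all }1\le j\le2h-1\quad\Longrightarrow\quad W=K. \tag{6}$$

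The residue of $w_1(W)$ modulo $p_0$ counts the ordered pairs that share a group or involve a deleted candidate. This count is less than $p_0$ and is zero for $K$. Hence $W$ consists of one surviving candidate from each group.

For such a set, $A_{WW}$ modulo $p_i$ is the adjacency matrix of a disjoint union of stars and isolated vertices. There is one star for each clause of color $i$. Its number of edges $x$ is less than $h$, and $x\ge1$ exactly when $W$ satisfies the clause.

A star with $x$ edges has $2x^j$ walks of length $2j-1$. Thus, for $1\le j\le h$,

$$w_{2j-1}(W)\equiv2\sum_{\text{clauses of color }i}x^j\pmod{p_i}.$$

The right side is at most $kh^h<p_i$. The first $h$ power sums of the star sizes are consequently the same for $W$ and $K$.

Let $Q$ be the polynomial of degree at most $h$ with $Q(0)=0$ and $Q(1)=\dots=Q(h)=1$. The number of satisfied clauses of color $i$ is $\sum Q(x)$, which these power sums determine. So $W$ satisfies every clause, and uniqueness gives (6).

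**Step 3: the gap.** Set

$$U=2k,\qquad\eta=(q\Pi U)^{-40h},\qquad\Gamma=I+\eta A .$$

Assumption (a) of Proposition 1 holds. We have $0\le w_j(W)\le k(k\Pi)^j\le\Pi^{2j}$ for $j\ge1$. For $W\ne K$, let $j\le2h-1$ be the first index at which $w_j(W)\ne w_j(K)$. These are integers, so (3) gives

$$|\psi_W-\psi_K|\ge\eta^j-\sum_{i>j}(\eta\Pi^2)^i\ge\eta^j\big(1-2\eta\Pi^{4h}\big)\ge\eta^{2h}.$$

Assumption (b) holds with $\Delta=\eta^{2h}$, and $B=2^{O(k\log k)}=q^{O(\log d)}$.

Let $n=\max(B^3,\lceil(qB)^C\rceil)$. Apply Proposition 1 with $r=3$ and with $M=O(qn)$ large enough that $\varepsilon_M\le1/(20n)$.

**Step 4: the simulation.** We know $\Gamma$, $d$ and $B$, but not $\psi_K$. By (4), it lies in $[k-1,k+1]$. Try every $\psi$ on a grid of spacing $1/(20n)$ in that interval.

Conditionally on everything in (1) except $Z_0$, changing $\psi$ to $\psi'$ shifts a unit-variance normal variable by $(\psi'-\psi)(H+G)$. The total variation between $P_{\Gamma,\psi}$ and $P_{\Gamma,\psi'}$ is therefore at most $|\psi-\psi'|$. At the grid point nearest to $\psi_K$, a dataset of size $n$ from $P_{\Gamma,\psi}$ is within total variation $1/10$ of a dataset from the decisive model.

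For each grid point, simulate the data and run the extractor up to its time bound. Read off a set by claim 3 of Proposition 1, and check whether it is a satisfying assignment. At the nearest grid point, this finds $K$ with probability greater than $1/2$. The check prevents false positives.

The simulation, the grid and the repetitions needed for Lemma 4 cost a factor $2^{O(k\log k)}=2^{o(N)}$. Finally,

$$q^{(1-\varepsilon)d+C}=2^{(1-\varepsilon)N+o(N)},\qquad B^{C+f(d)}=2^{o(N)} .$$

The total time is $2^{(1-\varepsilon+o(1))N}$. ∎

#### Proof of Theorem 2

Choose $t\ge3$ and an $O(N^c)$ algorithm for $t$-clique with $2\le c\le(\kappa+\varepsilon)t$. Implied constants may depend on these choices. Draw $B^3$ samples and assume the event in Definition 1. We show how to find the first test that EEL accepts in a pass.

Compute $\Sigma$ and $\Lambda$. Fix a size $l\le d$, and write a test as a tuple $(i_0,i_1,\dots,i_l)$ with response $i_0$. For $a\in\mathbb R^{l+1}$ with $a_0=1$, and for $1\le y\le l$, put

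$$\sigma_y(a)=\sum_{x=0}^l\Sigma_{i_yi_x}a_x,\qquad\lambda_y(a)=\sum_{x=0}^l\Lambda_{i_yi_x}a_x .$$

The least squares residual corresponds to the vector $a^*$ with $\sigma(a^*)=0$. The statistic is $\|\lambda(a^*)\|_\infty$. Condition 2 of Definition 1 and $l\le B$ give $\|a^*\|_\infty\le B^3$ and

$$\|\lambda(a)-\lambda(a^*)\|_\infty\le B\sqrt l\,\|a-a^*\|_2\le B^3\|\sigma(a)\|_\infty . \tag{7}$$

Split the positions $0,\dots,l$ into $t$ blocks, some possibly empty, each of size at most $d/t+1$. Each $\sigma_y(a)$ and $\lambda_y(a)$ is then a sum of $t$ partial sums. Put $\delta=1/(4B^4)$ and $\rho=\delta/(B^2+t)$.

A *pattern* specifies multiples of $\rho$, of magnitude at most $5B^5$, for $a_1,\dots,a_l$ and for the $2lt$ partial sums. We require the specified parts of each $\sigma_y$ to add up to at most $\delta$ in magnitude. We require those of each $\lambda_y$ to add up to at most $1/B+\delta$ in magnitude. There are $B^{O(d)}$ patterns. A test *fits* a pattern if each of its partial sums at the specified $a$, rounded down to a multiple of $\rho$, equals the specified value.

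Every accepted test fits some pattern. Indeed, rounding $a^*$ changes each full sum by at most $B^2\rho$, and rounding the partial sums adds at most $t\rho$.

Conversely, a test that fits a pattern has $\|\sigma(a)\|_\infty\le2\delta$ and $\|\lambda(a)\|_\infty\le1/B+2\delta$. By (7), its statistic is at most $1/B+4B^3\delta=2/B$. Condition 1 of Definition 1 implies that it is accepted.

Fix a pattern. The constraint on a partial sum involves only the block being summed and the block containing $y$. The requirements that the indices be distinct and that each regressor be adjacent to the response also involve at most two blocks.

Build a $t$-partite graph. Its vertices are the assignments of indices to a block that satisfy the constraints internal to that block. Join assignments to two different blocks when they satisfy the constraints between those blocks. The $t$-cliques are exactly the tuples that fit the pattern. The graph has at most $tq^{d/t+1}$ vertices, so we can build it and detect a clique in time $q^{(\kappa+\varepsilon)d+O(1)}B^{O(1)}$.

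Try the sizes in increasing order. At the first size with an accepted test, fix the positions one at a time, always choosing the smallest index that some pattern can complete. Acceptance does not depend on the order of the regressors, so this finds the test chosen by EEL. Perform its update and continue.

Over all passes, we make $q^{O(1)}B^{O(d)}$ calls to the clique algorithm. Repeating each call logarithmically many times makes all answers correct with probability at least $9/10$. The output is then accurate with probability at least $(9/10)^2>2/3$. ∎

#### Proof of Theorem 3

**Step 1: set packing.** Give each candidate $v$ a nonempty subset $\mathcal S_v$ of a universe with at most $U$ elements. Call $k$ candidates a *packing* if their sets are pairwise disjoint. Let $A_{vv'}=|\mathcal S_v\cap\mathcal S_{v'}|$ for $v\ne v'$, let $A_{vv}=0$, and put

$$\eta=U^{-41},\qquad\Gamma=I+\eta A .$$

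With independent standard normals $N_v$ and $N'_x$, the variables

$$Z_v=\sqrt{1-\eta|\mathcal S_v|}\;N_v+\sqrt\eta\sum_{x\in\mathcal S_v}N'_x$$

have covariance $\Gamma$. This verifies assumption (a) of Proposition 1. It also lets us draw a sample from $P_{\Gamma,k}$ with $O(qU)$ operations.

A packing has score $k$. For any other set $W$ of $k$ candidates,

$$\psi_W=k-\eta\,(\Gamma_{WW}^{-1}\mathbf 1)^\top A_{WW}\mathbf 1\le k-\eta .$$

Here every entry of $\Gamma_{WW}^{-1}\mathbf 1$ is at least $1/2$, as in (4), and $A_{WW}\mathbf 1$ is nonnegative with sum at least two. If there is a unique packing $K$, then assumption (b) holds with $\Delta=\eta$ and $B=U^{166}$.

Suppose that an extractor runs in time $O(q^c)$, where necessarily $c\ge1$. Suppose also that $U$ is a large integer, $2\le k\le U$, and $U^{166/\alpha}\le q\le e^U$. Choose an odd multiple $M$ of $5$ between $q^\alpha/4$ and $q^\alpha/2$. Choose $r$, depending only on $c$ and $\alpha$, so that $\varepsilon_M=o(q^{-c-3})$.

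Proposition 1 then supplies a model in the required class. The extractor reads $O(q^{c-1})$ samples, so using samples from $P_{\Gamma,k}$ changes its success probability by $o(1)$. We can therefore find a unique packing, with probability at least $1/2$, in time $q^cU\operatorname{polylog}(q)$. We always stop the extractor at its time bound and verify its answer.

**Step 2: fixed depth.** Put $k=d-1$ and fix an integer $g\ge332/\alpha$. Given a graph with $N$ vertices, we look for an independent set of size $gk$, which is a clique in the complement.

The universe consists of the vertices, the edges and $k$ group labels. For large $N$ we may take $U=N^2$. A candidate is a label together with an ordered $g$-tuple of vertices, so $q=kN^g+1$. Delete candidates as in Lemma 4.

If a candidate survives and its vertices are distinct and pairwise nonadjacent, its set consists of its label, its vertices and their incident edges. Every other candidate receives the whole universe. A packing is exactly a choice of one surviving candidate per group whose tuples together form an independent set of size $gk$.

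If such an independent set exists, Lemma 4 gives a unique packing with probability $1/\operatorname{polylog}(N)$. By repeating Step 1, we decide the problem in time $N^{gc+2+o(1)}$. Therefore

$$\kappa gk\le\kappa_{gk}\le gc+2 .$$

Letting $g\to\infty$ gives $c\ge\kappa(d-1)$.

**Step 3: unbounded depth.** Valiant and Vazirani (1986) showed that $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula. The standard conversion to 3-CNF preserves the number of solutions. Consider a 3-CNF formula with $k$ clauses in which every variable occurs.

Form a graph with one vertex for each clause and each satisfying assignment of that clause's variables. Join two vertices if they belong to the same clause or disagree on a variable. Its independent sets of size $k$ correspond bijectively to satisfying assignments.

Make each vertex a candidate whose set consists of itself and its incident edges. The universe has at most $U=49k^2$ elements. Add candidates carrying the whole universe until $q=\lceil U^{166/\alpha}\rceil$. A uniquely satisfiable formula gives a unique packing, and Step 1 finds it in polynomial time. ∎

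#### Proof of Corollary 1

In each reduction, generate $D$ from the simulated $Y$ with $\mathbb P(D=1\mid\mathbf O)=1/(1+e^{-Y})$. Adding the same conditional distribution to two models does not increase their total variation distance. In the model of Proposition 1, $\theta_{vD}$ lies within $1/100$ of one for $v\in K$ and equals zero for every decoy. Thresholding the estimates at $1/2$ recovers $K$, which is all that the reductions require. ∎
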